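# When do phase cuts improve the semidefinite relaxation of a large complex quadratic program?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Lu, Deng and Liu strengthened the semidefinite relaxation of phase-constrained quadratic programs by convexifying every pair of variables. We ask how much this gains for a Gaussian objective as the dimension $n$ grows, and find a transition at the half circle. For arcs of fixed length below $\pi$, the relative gain is of constant order. For longer arcs, and for uniform alphabets with at least three phases, it is exactly zero with high probability. For the half circle it has order $(\log n/n)^{2/7}$. We compute the gain through the transition, with the sharp constant for real objectives and with close two-sided constants for complex ones. As a consequence, we obtain the second-order term of the semidefinite relaxation of nonnegative principal component analysis.

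**Keywords:** Quadratic optimization · Semidefinite relaxation · Phase constraints · Random matrices

## 1 Introduction

This paper concerns the complex quadratic program

$$
\max\ x^\dagger Wx\quad\text{s.t.}\quad l\le |x_i|\le 1,\qquad \arg(x_i\bar x_j)\in\mathcal A_{ij}\quad(1\le i<j\le n),\tag{CQP}
$$

where $W$ is Hermitian, $0\le l\le1$, and each $\mathcal A_{ij}$ is an interval or a finite set. Such constraints occur in waveform design, beamforming and power flow. The classical relaxation ignores the phases:

$$
\max\ W\cdot X\quad\text{s.t.}\quad X\succeq0,\quad l^2\le X_{ii}\le1.\tag{CSDP}
$$

Let $K_{ij}$ be the convex hull of $\{e^{\mathrm i\theta}:\theta\in\mathcal A_{ij}\}$. Extending work of Chen, Atamtürk and Oren [4], Xu et al. [13] introduce a real matrix $R$ and obtain

$$
\begin{aligned}
\max\ W\cdot X\quad\text{s.t.}\quad&X\succeq0,\quad R\succeq0,\quad l^2\le X_{ii}=R_{ii}\le1,\quad X_{ij}\in R_{ij}K_{ij},\\
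&(1+l)R_{ij}\ge l(R_{ii}+R_{jj})+l^2(1-l),\\
&(1+l)R_{ij}\ge R_{ii}+R_{jj}-(1-l).
\end{aligned}\tag{ECSDP}
$$

On Gaussian instances with $n=20$ they report better bounds, even for arcs longer than $\pi$. We ask whether this advantage persists in high dimension. Define the *gain* by

$$
\Gamma=\frac{\operatorname{val}(\mathrm{CSDP})-\operatorname{val}(\mathrm{ECSDP})}{n}.
$$

For real Gaussian objectives, much is known about the unit-diagonal relaxation. Its value is $(2+o(1))n$ [9], and the root mean square of its off-diagonal entries tends to zero [7]. Esfandiari and Hajiaghayi [6] determine its rank, which has order $n^{2/5}$, the first correction to its value, and the empirical law of its multipliers. Bandeira, Kunisky and Wein [1] show that imposing $X_{ij}\ge0$ on the spectral relaxation changes its normalized value by $o(1)$.

However, these results do not determine $\Gamma$. Exact equality requires control of every entry of an optimizer, and a positive gain of vanishing order requires a dual certificate that uses the cuts. Our contributions address both points.

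- We prove that every off-diagonal entry of the optimizer of (CSDP) is at most $n^{-1/5+o(1)}$, and that this exponent is optimal. Hence $\Gamma=0$ when the sets $K_{ij}$ contain a fixed disc about the origin.
- We estimate $\Gamma$ for arcs $[-\delta,\delta]$ as $\delta$ passes through $\pi/2$. At $\delta=\pi/2$, the ratio of $\Gamma$ to $(\log n/n)^{2/7}$ tends to an explicit constant, about $3.90$, for real objectives. For complex objectives it lies between $2.92$ and $3.21$.

Section 2 sets up the model. Section 3 treats wide phase sets, and Section 4 treats the transition and narrow arcs. Section 5 compares the results with [1] and [13].

We write $A\cdot B=\operatorname{tr}(A^\dagger B)$, $\|\cdot\|$ for the operator norm, and $\mathbf1$ for the all-ones vector. A *correlation matrix* is positive semidefinite with unit diagonal. The standard normal density and distribution function are $\varphi$ and $\Phi$. Both $x\lesssim y$ and $x=\tilde O(y)$ hide a power of $\log n$. "W.h.p." means with probability $1-o(1)$, and "w.o.p." means with probability $1-O(n^{-D})$ for every $D$. The exponent $c>0$ may change from line to line and depend on fixed parameters. We use the standard Gaussian concentration, singular value and Hanson–Wright inequalities [12] freely.

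## 2 The Gaussian model and basic estimates

Let $\mathbb F=\mathbb R$ and $\beta=1$, or $\mathbb F=\mathbb C$ and $\beta=2$. A standard Gaussian $g\in\mathbb F$ has $\mathbb E|g|^2=1$. We draw $W$ from the self-adjoint matrices over $\mathbb F$ with density proportional to $\exp(-\beta n\operatorname{tr}W^2/4)$. Matrices below have entries in $\mathbb F$. When $\beta=1$, we replace a complex solution by its real part, which preserves its objective value, semidefiniteness, diagonal and inequality (1).

We need only two facts about (ECSDP). First, a correlation matrix with all $X_{ij}\in K_{ij}$ is feasible, with $R=\mathbf{11}^\dagger$. Second, suppose all $\mathcal A_{ij}=[-\delta,\delta]$, and put $\rho=\cos\delta$. Then $K_{ij}=\{z:|z|\le1,\ \operatorname{Re}z\ge\rho\}$. With $d_i=1-X_{ii}$, feasibility gives $1-d_i-d_j\le R_{ij}\le1$, so

$$
\operatorname{Re}X_{ij}\ge\rho-\rho_+(d_i+d_j)\qquad\text{for all }i,j.\tag{1}
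$$

We use eigenvalue rigidity [5, Theorem 2.2] in the following form. For each $\varepsilon>0$, w.o.p. $\|W\|\le2+n^{-1/2}$, and the number of eigenvalues in every interval is within $n^\varepsilon$ of $n$ times its semicircle mass. Put

$$
\omega=2+2n^{-1/2},\qquad B=\omega I-W,
$$

and let $n^{-1/2}\le\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $B$.

The following lemma is preparatory. Part (b) uses the construction of [9], and part (c) adapts a Gaussian comparison used in [2]. Sharper estimates at the optimum appear in [6] for $\beta=1$.

**Lemma 1.** *The following statements hold w.o.p.*

*(a) A given projector $\Pi$ of bounded rank, independent of $W$, satisfies $\Pi\preceq(1+o(1))B$.*

*(b) Some correlation matrix satisfies $B\cdot X\lesssim n^{3/5}$.*

*(c) Every correlation matrix satisfies $\|X\|_F^2\lesssim n\,B\cdot X$.*

*Proof.* (a) For a unit vector $e$, the law of $e^\dagger B^{-1}e$ is that of $\sum_\alpha\lambda_\alpha^{-1}|g_\alpha|^2/\sum_\alpha|g_\alpha|^2$. Rigidity gives $n^{-1}\sum\lambda_\alpha^{-1}\to1$ and $\lambda_\alpha^{-1}\le\sqrt n$. Thus the ratio is $1+o(1)$. Polarization gives $\|\Pi B^{-1}\Pi\|\le1+o(1)$, which is the claim.

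(b) Let $V$ consist of the first $k=\lceil n^{2/5}\rceil$ eigenvectors of $B$, multiplied by $\sqrt{n/k}$. Then $\|B^{1/2}V\|_F^2\le n\lambda_k=O(n^{3/5})$. Its rows have length $1+\tilde O(k^{-1/2})$, so normalizing them moves $V$ by $\tilde O(\sqrt{n/k})$ in Frobenius norm.

(c) Write $X=VV^\dagger$, where $V$ is square and $S=V^\dagger V/n=\operatorname{Diag}(s)$. Then $s$ is a probability vector and $\|X\|_F=n|s|$. Let $G$ be a standard Gaussian matrix, and compare the processes $W\cdot VV^\dagger$ and $2\operatorname{Re}(G\cdot VS^{1/2})$. Between $V$ and $V'$, the increment variance of the second exceeds that of the first by

$$
\frac{2n}\beta\Big(\|S-S'\|_F^2+2\|V^\dagger V'/n-(SS')^{1/2}\|_F^2\Big)\ge0.
$$

Put $H_{i\alpha}=|G_{i\alpha}|^2-1$ and $q=\mathbf1+Hs$. Since $V$ has unit rows, the second process is at most

$$
2\sum_i\sqrt{q_i}=2n+\mathbf1^\dagger Hs-\sum_i\frac{(Hs)_i^2}{(1+\sqrt{q_i})^2}.
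$$

W.o.p. all $|G_{i\alpha}|\le\log n$, and all entries of $\mathbf1^\dagger H$ and $H^\dagger H-(2n/\beta)I$ are $\tilde O(\sqrt n)$. The display is therefore at most $2n+\tilde O(\sqrt n)-n|s|^2/(4\log^2n)$, uniformly in $s$.

The Sudakov–Fernique inequality allows a common deterministic drift. Together with Gaussian concentration, it gives w.o.p.

$$
\max_X\Big(W\cdot X+\frac{\|X\|_F^2}{4n\log^2n}\Big)\le2n+\tilde O(\sqrt n).
$$

Since $B\cdot X\ge\sqrt n$, the claim follows. ∎

In particular,

$$
\operatorname{val}(\mathrm{CSDP})=\omega n-\tilde O(n^{3/5}).\tag{2}
$$

## 3 Exact equality for wide phase sets

To control a single entry of an optimizer, we eliminate two variables. Write

$$
W=\begin{pmatrix}W_0&w^\dagger\\w&W'\end{pmatrix},\qquad Y_\Theta=W'+w\Theta w^\dagger,
$$

where $W_0$ and $\Theta$ are self-adjoint of order two. Let $\Psi(\Theta)$ be the maximum of $Y_\Theta\cdot X'$ over correlation matrices $X'$.

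A maximizer depends on $w$, but only through $Y_\Theta$. We exploit this by a change of measure, as in the likelihood-ratio analysis of spiked matrices [10].

**Lemma 2.** *Fix $\varepsilon>0$. W.o.p., for all $\Theta$ with $\|\Theta-I/2\|\le1/5$ and all corresponding maximizers $X'$,*

$$
\|w^\dagger X'w-(I-\Theta)^{-2}\|_F\le n^{-1/5+\varepsilon}.
$$

*Proof.* First fix $\Theta$ with $\|\Theta-I/2\|\le1/4$. By invariance of $w$, assume $\Theta=\operatorname{Diag}(b_1,b_2)$. Choose a maximizer $X'$ as a measurable function of $Y=Y_\Theta$.

Lemma 1 applies to $B'=\omega I-W'$, since the normalization changes by $O(1/n)$. As $w^\dagger w=I+o(1)$, part (a) gives $B'/5\preceq\omega I-Y\preceq B'$. Parts (b) and (c) then give

$$
Y\preceq\omega I,\qquad(\omega I-Y)\cdot X'\lesssim n^{3/5},\qquad\|X'\|_F\lesssim n^{4/5}.\tag{3}
$$

Also $Y\succeq-3I$, and by interlacing its eigenvalue counts are within $O(n^{\varepsilon/4})$ of the semicircle counts. Call $Y$ *good* if it has all these properties. It is good w.o.p.

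Relative to the product of the laws of $W'$ and $w$, the pair $(Y,w)$ has density

$$
\exp\Big\{\frac{\beta n}2\Big(\sum_rb_rw_r^\dagger Yw_r-\tfrac12\|w\Theta w^\dagger\|_F^2\Big)\Big\}.
$$

We have $\|w\Theta w^\dagger\|_F^2\ge\sum b_r^2|w_r|^4\ge\sum b_r^2(2|w_r|^2-1)$. For good $Y$, the matrices $A_r=(1+b_r^2)I-b_rY$ are uniformly positive definite. The resulting measure on $w$ is thus at most

$$
\prod_{r=1}^2\big(e^{nb_r^2/2}/\det A_r\big)^{\beta/2}\tag{4}
$$

times the law of independent centered Gaussian columns with covariances $A_r^{-1}/n$. For $0<b<1$, the semicircle integral of $\log(1+b^2-bx)$ equals $b^2/2$. Hence (4) is $\exp(O(n^{\varepsilon/4}))$.

Under this Gaussian law, $w^\dagger X'w$ has a diagonal mean. By (3), its entries are

$$
A_r^{-1}\cdot X'/n=(1-b_r)^{-2}+\tilde O(n^{-2/5}).
$$

By Hanson–Wright, a deviation exceeding $n^{\varepsilon/2}\|X'\|_F/n$ has probability $\exp(-\Omega(n^{\varepsilon/2}))$, which absorbs (4). So the assertion holds w.o.p. for this $\Theta$ and this maximizer, with error $\tilde O(n^{-1/5+\varepsilon/2})$.

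Apply this to a Frobenius net of mesh $1/(10n)$, which has polynomial size. Given any $\Theta,X'$ as in the statement, $S=w^\dagger X'w$ is a subgradient of the convex function $\Psi$. Suppose $\Delta=S-(I-\Theta)^{-2}\ne0$. Choose a net point $\Theta_1$ within $1/(10n)$ of $\Theta+\Delta/(n\|\Delta\|_F)$, with selected subgradient $S_1$. Monotonicity gives $(S_1-S)\cdot(\Theta_1-\Theta)\ge0$, whence

$$
0.9\|\Delta\|_F\le1.1\|S_1-(I-\Theta)^{-2}\|_F\lesssim n^{-1/5+\varepsilon/2}.\qquad∎
$$

**Theorem 1.** *Fix $\varepsilon>0$. W.o.p., every optimal solution of (CSDP) over $\mathbb F$ has unit diagonal and satisfies*

$$
\max_{i\ne j}|X_{ij}|\le n^{-1/5+\varepsilon}.
$$

*Consequently, $\Gamma=0$ whenever every $K_{ij}$ contains the disc of that radius about $0$.*

*Proof.* We may assume $\varepsilon$ is small. Put $\eta=n^{-1/5+\varepsilon/2}$ and first take $l=1$. Let the diagonal matrix $D$ minimize $\operatorname{tr}D$ subject to $D\succeq W$; strong duality holds. Since $w$ has rank two, the leading block of $D-W$ is positive definite. By taking a Schur complement, the leading block of $D$ minimizes the convex function

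$$
f(D_0)=\operatorname{tr}D_0+\Psi\big((D_0-W_0)^{-1}\big)
$$

over diagonal $D_0\succ W_0$.

Let $D_0=\operatorname{Diag}(y_1,y_2)$ be near $2I$, and put $\Theta=(D_0-W_0)^{-1}$. By Lemma 2 and $\|W_0\|\lesssim n^{-1/2}$, a subgradient of $f$ has coordinates

$$
1-(\Theta w^\dagger X'w\Theta)_{rr}=1-(y_r-1)^{-2}+O(\eta).
$$

On a circle of radius $C\eta$ about $(2,2)$, with $C$ large, these subgradients point strictly outward. The minimizer lies inside the circle, and there $\Theta=I/2+O(\eta)$.

Let $X=VV^\dagger$ be optimal, and split $V$ into its first two rows $V_0$ and the remainder $V'$. Complementary slackness gives

$$
V_0=\Theta w^\dagger V',\qquad(D'-Y_\Theta)V'=0,
$$

where $D'\succeq Y_\Theta$ is the trailing block of $D$. Thus $X'=V'V'^\dagger$ is a maximizer for $Y_\Theta$, and

$$
V_0V_0^\dagger=\Theta w^\dagger X'w\Theta=I+O(\eta).
$$

A union bound over pairs proves the entry bound and shows that $D=2I+O(\eta)\succ0$.

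For $l<1$, we have $W\cdot X\le D\cdot X\le\operatorname{tr}D$, and equality forces a unit diagonal. So the optimizers are the same. Under the last hypothesis of the theorem they are feasible for (ECSDP). ∎

Theorem 1 covers all arcs of a fixed length above $\pi$ and all uniform alphabets with at least three phases. For $\beta=1$, it also shows that the optimizer satisfies every triangle inequality of the cut polytope strictly.

## 4 The gain near and below the half circle

Throughout this section, all $\mathcal A_{ij}=[-\delta,\delta]$ and $\rho=\cos\delta$.

Let $z$ be the positive root of

$$
(z^2-2)\Phi(z)+z\varphi(z)=2\sqrt{\beta\Phi(z)}.
$$

It is unique, because the difference of the two sides is convex on $[0,\infty)$, negative at zero and unbounded above. Define

$$
q=1+\sqrt{\Phi(z)/\beta},\qquad\kappa_\beta=q\big(\Phi(z)+\varphi(z)/z\big).
$$

Numerically, $\kappa_1\approx1.997$ and $\kappa_2\approx1.706$. Set $\bar\kappa_1=\kappa_1$ and $\bar\kappa_2=2$. For $\kappa>0$, put

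$$
\mu_\kappa=\Big(\frac{75\pi\kappa^2\log n}{8\beta n}\Big)^{2/7},\qquad
\gamma_n(\kappa)=\begin{cases}
\mu_\kappa+\kappa\rho,&\rho\ge-\dfrac{4\mu_\kappa}{7\kappa},\\[2mm]
\dfrac37\Big(\dfrac{50\pi\log(n\rho^2)}{7\beta n\rho^2}\Big)^{2/3},&\text{otherwise.}
\end{cases}
$$

**Theorem 2.** *Suppose that $\rho=\rho_n\to0$ and $\rho\ge-n^{-1/5-\varepsilon_0}$ for some $\varepsilon_0>0$. Then w.h.p.*

$$
(1-o(1))\,\gamma_n(\kappa_\beta)\le\Gamma\le(1+o(1))\,\gamma_n(\bar\kappa_\beta).
$$

The bounds coincide for real objectives. For complex objectives they coincide when the second branch applies to $\kappa_2$. Taking $\rho=-n^{-1/5-\varepsilon_0}$ gives $\Gamma>0$, so the exponent in Theorem 1 is optimal.

### 4.1 A feasible matrix near the spectral edge

Call $\mu$ *admissible* if $n^{-2/5+c}\le\mu=O((\log n/n)^{2/7})$. Define

$$
t(\mu)=\Big(\frac{75\pi\log(1/\mu)}{7\beta n\mu^{3/2}}\Big)^{1/2},\qquad\vartheta(\mu)=\frac{4\mu}{7t(\mu)}.
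$$

We use the weights $\Lambda=\operatorname{Diag}((\mu-\lambda_\alpha)_+)$, which appear at the scale $\mu\asymp n^{-2/5}$ in [6]. Let $k=\operatorname{rank}\Lambda$. The semicircle density at distance $x$ from the edge is asymptotic to $\sqrt x/\pi$, so rigidity gives

$$
k\asymp n\mu^{3/2},\qquad\operatorname{tr}\Lambda\sim\frac{4n\mu^{5/2}}{15\pi},\qquad\|\Lambda\|_F^2\sim\frac{16n\mu^{7/2}}{105\pi}.
$$

Hence $\mu k\ge n^c$, $\mu^2k\lesssim1$, and

$$
\frac{\sum\lambda_\alpha\Lambda_{\alpha\alpha}}{\operatorname{tr}\Lambda}\sim\frac{3\mu}7,\qquad
t\sim\frac{\|\Lambda\|_F}{\operatorname{tr}\Lambda}\sqrt{\frac{5\log(1/\mu)}\beta},\qquad
\vartheta\sim\|\Lambda\|_F\sqrt{\frac\beta{5\log(1/\mu)}}.\tag{5}
$$

Generate the eigenvectors of $B$ by applying Gram–Schmidt to a standard Gaussian matrix $G$, independent of the eigenvalues, with rows $g_i^\dagger$. For the first $m$ columns, write $G_m=\sqrt n\,U_mF_m$, with $U_m$ orthonormal and $F_m$ triangular. Bartlett's decomposition and the singular value bounds give w.o.p.

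$$
\|F_m-I\|\lesssim\sqrt{m/n},\qquad\|F_m^{-1}\|\le3\qquad(m\le n/4).\tag{6}
$$

Also, w.o.p. $|\Lambda g_i|=(1+\tilde O(k^{-1/2}))\|\Lambda\|_F$ for all $i$.

**Lemma 3.** *For admissible $\mu$ and fixed $\varepsilon>0$, w.h.p. some correlation matrix has all $\operatorname{Re}X_{ij}\ge-t(\mu)$ and $B\cdot X\le(3/7+\varepsilon)\mu n$.*

*Proof.* It suffices, for small $\varepsilon$, to attain the bounds $-(1+\varepsilon)t$ and $(3/7+o(1))\mu n$, and then to replace $\mu$ by $(1+2\varepsilon)\mu$.

Let $V=G(\Lambda/\operatorname{tr}\Lambda)^{1/2}$ and $X^0=VV^\dagger=I+\Delta$. By (5) and (6), $B\cdot X^0\sim3\mu n/7$. All entries of $\Delta$ are $\tilde O(k^{-1/2})$. Record the violations in the real symmetric matrix

$$
E_{ij}=\big(-\operatorname{Re}X^0_{ij}-(1+\varepsilon/2)t\big)_+.
$$

Given $g_i$, the variables $\operatorname{Re}X^0_{ij}$, $j\ne i$, are independent Gaussians. By (5), each produces a violation with probability at most $\mu^{5/2+2\varepsilon}$. Thus every row of $E$ has at most $n^{-c}\mu k$ nonzero entries, and its sum is $\lesssim n^{-c}\mu\sqrt k\lesssim n^{-c}$. It follows that all entries of $E\Delta$, $E^2$ and $E\Delta E$ are $o(\mu)$.

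Replace $V$ by $(I+E/2)V$. Its Gram matrix is $X^0+E$ up to entrywise errors $o(\mu)$, which are also $o(t)$. The squared displacement is $\operatorname{tr}(EX^0E)/4=o(\mu n)$.

Finally, normalize the rows. This multiplies entries by $1+o(1)$ and causes a squared displacement $\tilde O(n/k)=o(\mu n)$. The triangle inequality for $\|B^{1/2}\,\cdot\,\|_F$ finishes the proof. ∎

### 4.2 A rank-one correction

The next lemma produces a nonnegative dual vector that is independent of all but a bounded-rank part of $W$. It uses Bolthausen's conditioning technique [3], with an iteration related to that of Montanari and Richard [8].

**Lemma 4.** *Fix $\varepsilon>0$. One can couple $W$, a matrix $\tilde W$ with the same law, and a vector $\nu$ independent of $\tilde W$, so that $\operatorname{rank}(W-\tilde W)=O(1)$ and w.h.p.*

$$
0\le\nu_i\le\log n,\qquad\mathbf1^\dagger\nu=n,\qquad(\kappa_\beta-\varepsilon)\nu\nu^\dagger/n\preceq B.
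$$

*Moreover, w.h.p. some real vector $a$ satisfies $1\le a_i\le O(1)$ and $a^\dagger Ba\le(\bar\kappa_\beta+\varepsilon)n$.*

*Proof.* Put $\psi(x)=\max(1,\operatorname{Re}x)+\mathrm i\operatorname{Im}x$ and $s=q\sqrt\beta/z$. Gaussian integration and the equation for $z$ give

$$
\mathbb E|\psi(sg/q)|^2=s^2,\qquad\mathbb E\,\bar g\psi(sg/q)=(2-q)s,\qquad q\,\mathbb E\psi(sg/q)=\kappa_\beta.\tag{7}
$$

*The coupling.* Fix a large integer $T$. Take independent standard Gaussian vectors $u_1,\dots,u_T$, independent of $\tilde W$. Start with $a^1=s\mathbf1$. At step $j$, use the preceding data to extend the orthonormal list $v_1,\dots,v_{j-1}$ so that $a^j\in\operatorname{span}(v_1,\dots,v_j)$. Set, coordinatewise,

$$
a^{j+1}=\psi(Aa^j/q),\qquad A=n^{-1/2}\sum_{r\le T}u_rv_r^\dagger.
$$

Only terms with $r\le j$ enter $Aa^j$, so this is well defined. Let $\Pi_j$ project onto $\operatorname{span}(v_1,\dots,v_j)$, and put

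$$
L=n^{-1/2}\sum_j(I-\Pi_j)u_jv_j^\dagger,
$$

$$
W=(I-\Pi_T)\tilde W(I-\Pi_T)+\sum_j(v_j^\dagger\tilde Wv_j)v_jv_j^\dagger+L+L^\dagger.
$$

This matrix has the required law. Indeed, given $u_1,\dots,u_{j-1}$, its compression to $\ker\Pi_{j-1}$ borders its compression to $\ker\Pi_j$ by an independent Gaussian column and corner entry. Backward induction on $j$ shows that each compression is the Gaussian ensemble on its subspace. Also $\operatorname{rank}(W-\tilde W)\le2T$.

*The iteration.* W.h.p. $\|A\|\le1+o(1)$ and $\|L-A\|=o(1)$. The law of large numbers holds uniformly over bounded linear combinations of $u_1,\dots,u_T$. Thus (7) and Gaussian regression give

$$
|a^j|=(s+o(1))\sqrt n,\qquad A^\dagger a^{T+1}=(2-q)a^T+o(\sqrt n).
$$

Since $\psi$ is 1-Lipschitz and $q>1$, we have $|a^{T+1}-a^T|=O(q^{-T}\sqrt n)$, with a constant independent of $T$.

Let $\nu^0=qa^{T+1}-Aa^T$. This vector is real and nonnegative, has entries $O(\sqrt{\log n})$, and has average $\kappa_\beta+o(1)$. It vanishes wherever $\operatorname{Re}a_i^{T+1}>1$. Hence

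$$
|Ba^T-\nu^0|=O(q^{-T}\sqrt n),\qquad(a^T)^\dagger Ba^T=(\kappa_\beta+O(q^{-T}))n.\tag{8}
$$

For $\beta=1$, obtain $a$ by truncating $a^{T+1}$ at a large constant. For $\beta=2$, take $a=\mathbf1$.

*The matrix inequality.* Let $\mathcal S$ be the span of $a^{T+1}$ and all $u_j,v_j$. For any $x$, let $x_{\mathcal S}$ be its projection onto $\mathcal S$. Apply Lemma 1(a) to $\tilde W$ and evaluate at $(I-\Pi_T)x$. This gives

$$
\begin{aligned}
x^\dagger Bx&\ge|x_{\mathcal S}|^2+|\Pi_Tx|^2-2\operatorname{Re}x_{\mathcal S}^\dagger Lx_{\mathcal S}-o(1)|x_{\mathcal S}|^2\\
&\ge|(I-L)x_{\mathcal S}|^2-o(1)|x_{\mathcal S}|^2\ \ge\ |x_{\mathcal S}|^2/(T+2)^2.
\end{aligned}
$$

The last step uses $L^{T+1}=0$ and $\|L\|\le1+o(1)$. Since $Ba^T-\nu^0\in\mathcal S$, Cauchy–Schwarz and (8) yield

$$
|x^\dagger\nu^0|\le\big(\sqrt{\kappa_\beta}+O(Tq^{-T})\big)\sqrt{n\,x^\dagger Bx}.
$$

Take $T$ large and rescale $\nu^0$ to have average one. ∎

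### 4.3 A dual certificate

We now place multipliers on a sparse set of pairs whose entries in $X^0$ are unusually negative.

**Lemma 5.** *Let $\mu$ be admissible, let $\varepsilon>0$ be small, and put $\vartheta'=(1-\varepsilon)\vartheta(\mu)$. Let $\nu$ be deterministic, with $0\le\nu_i\le\log n$ and $\mathbf1^\dagger\nu=n$. W.h.p. there are real symmetric matrices $Z$ and $N$, with $N$ entrywise nonnegative, such that*

$$
N\preceq Z+\vartheta'\nu\nu^\dagger/n,\qquad|N\mathbf1-\vartheta'\nu|=o(\vartheta\sqrt n),\qquad\|Z\|\le n^{-c}\sqrt\mu,
$$

*and $B-Z\succeq(1-C\varepsilon)\mu I$ for an absolute constant $C$.*

*Proof.* *Construction.* Split the indices into sets $\mathcal I,\mathcal J$, each of $\nu$-weight $n/2+O(\log n)$. Let $\nu_\pm$ be $\nu$ with its signs reversed on $\mathcal J$. Define

$$
p=\mu^{5(1-\varepsilon)/2}=\Phi(-\tau),\qquad\zeta=\vartheta/\sqrt{np}.
$$

Then $\tau^2\sim5(1-\varepsilon)\log(1/\mu)$, $n^c\le np\le n^{-c}k$, and $\zeta\le n^{-c}\sqrt\mu$. For $i\in\mathcal I$ and $j\in\mathcal J$, put

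$$
h_j=\frac{\Lambda g_j}{|\Lambda g_j|},\qquad
\xi_{ij}=\frac1p\,1\{\sqrt\beta\operatorname{Re}g_i^\dagger h_j\le-\tau\}-1,\qquad
Z_{ij}=Z_{ji}=\frac{2\vartheta'}n\nu_i\nu_j\xi_{ij}.
$$

The other entries of $Z$ are zero. The matrix $N=Z+\vartheta'(\nu\nu^\dagger-\nu_\pm\nu_\pm^\dagger)/n$ is entrywise nonnegative and satisfies the first assertion.

*Variance bounds.* W.o.p. at most $2np$ indicators are nonzero for each $i$. To see this, condition on $g_i$. The indicators are then independent, and concentration of $|\Lambda g_i|$ and $|\Lambda g_j|$ gives each of them probability $(1+o(1))p$. Hence the vector $\xi_i=(\xi_{ij})_j$ satisfies $|\xi_i|^2=O(n/p)$.

Now condition on the rows in $\mathcal J$. The vectors $\xi_i$ are independent and centered. The underlying normal variables have correlation matrix $\Sigma_{jj'}=\operatorname{Re}h_j^\dagger h_{j'}$. W.o.p. $\|\Sigma\|=O(n/k)$, and its off-diagonal entries are $\tilde O(k^{-1/2})$. The Hermite expansion gives

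$$
\operatorname{Cov}(\xi_i)=\sum_{r\ge1}c_r^2\,\Sigma^{\circ r},\qquad\sum_rc_r^2\le1/p,
$$

where the powers are entrywise and $|c_r|\lesssim1$ for $r\le5$. Entrywise multiplication by a correlation matrix does not increase the operator norm. Since $k\ge n^{2/5}$, row sums give $\|\Sigma^{\circ6}\|\le2$. Therefore

$$
\|\operatorname{Cov}(\xi_i)\|\lesssim n/k+1/p\lesssim1/p.\tag{9}
$$

*Fluctuations.* We use the following form of matrix Bernstein [11]. Suppose at most $n$ independent pairs $(x_i,y_i)$, of dimensions at most $n$, satisfy $|x_i|\le b$, $|y_i|\le b'$, $\|\sum\mathbb Ex_ix_i^\dagger\|\le v^2$ and $\|\sum\mathbb Ey_iy_i^\dagger\|\le v'^2$. Then w.o.p.

$$
\Big\|\sum_i(x_iy_i^\dagger-\mathbb Ex_iy_i^\dagger)\Big\|\lesssim bv'+b'v+bb'.\tag{10}
$$

In our applications the length bounds hold w.o.p. and all moments are polynomially bounded, so truncation has a negligible effect.

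Taking $x_i$ to be the $i$th coordinate vector and $y_i=\xi_i$ gives $\|(\xi_{ij})\|\lesssim\sqrt{n/p}$. Thus $\|Z\|\lesssim\zeta\le n^{-c}\vartheta$, which proves the second and third assertions.

Next let $k\le m\le n/4$, and restrict all $g_i,h_j$ to their first $m$ coordinates. Then

$$
\frac1nG_m^\dagger ZG_m=\frac{2\vartheta'}{n^2}(H+H^\dagger),\qquad
H=\sum_{i\in\mathcal I}\nu_ig_iy_i^\dagger,\qquad y_i=\sum_{j\in\mathcal J}\nu_j\xi_{ij}g_j.
$$

Since $np\log n=o(m)$, a union bound shows that every submatrix of $G_m$ with at most $2np$ rows has norm $O(\sqrt m)$. Hence $|y_i|\lesssim\sqrt{nm/p}$. By (9), $\|\mathbb Ey_iy_i^\dagger\|\lesssim n/p$. Applying (10) with $x_i=\nu_ig_i$ gives

$$
\|H-\mathbb EH\|\lesssim n\sqrt{m/p}.
$$

*The mean.* We have $\mathbb E[\xi_{ij}g_i]=-\varphi(\tau)h_j/(p\sqrt\beta)$ and $\varphi(\tau)/p\sim\tau$. Concentration of sample covariances and of $|\Lambda g_j|$ gives

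$$
\sum_{j\in\mathcal J}\nu_jh_jg_j^\dagger=\frac{n\Lambda}{2\|\Lambda\|_F}\Big(I+\tilde O\big(\sqrt{m/n}+k^{-1/2}\big)\Big).
$$

Together with (5), these estimates show that

$$
\big\|G_m^\dagger ZG_m/n+(1-\varepsilon)^{3/2}\Lambda\big\|\le o(\mu)+\tilde O\big((\zeta+\mu)\sqrt{m/n}\big).
$$

Let $Z'=Z+(\mu I-B)_+$ and $P_m=U_mU_m^\dagger$. Since $G_m^\dagger(\mu I-B)_+G_m/n=F_m^\dagger\Lambda F_m$, estimate (6) gives

$$
\|P_mZ'P_m\|\le C\varepsilon\mu+n^{-c}\sqrt\mu\,(m/n)^{1/3}.\tag{11}
$$

For $m>n/4$, this follows directly from the bound on $\|Z\|$.

*Summing over scales.* Let $m_r=\min(2^rk,n)$. Decompose $x$ into $x_0=P_kx$ and the $O(\log n)$ pieces $x_r=(P_{m_r}-P_{m_{r-1}})x$. Put $B_\mu=B+(\mu I-B)_+$. Rigidity gives

$$
\mu\sum_r2^{2r/3}|x_r|^2\le C\,x^\dagger B_\mu x.
$$

By (11) and Cauchy–Schwarz,

$$
|x^\dagger Z'x|\le C\mu\Big(\sum_r|x_r|\Big)\sum_r(\varepsilon+n^{-c}2^{r/3})|x_r|\le C'\varepsilon\,x^\dagger B_\mu x.
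$$

Since $B-Z=B_\mu-Z'$ and $B_\mu\succeq\mu I$, the last assertion follows. ∎

### 4.4 Combining the bounds

*Proof of Theorem 2.* For a given $\kappa$, choose the largest $\mu\in(0,1)$ with $\vartheta(\mu)\le\kappa$ and $t(\mu)\ge-\rho$. It is admissible, and one of the two inequalities is an equality. Solving that equality gives

$$
\gamma:=\tfrac37\mu+\kappa(\rho+t)=\mu+\vartheta\rho\sim\gamma_n(\kappa).\tag{12}
$$

In particular, $\mu+\vartheta|\rho|=O(\gamma)$, and the error in (2) is $o(\gamma n)$.

For the upper bound, take $\kappa=\bar\kappa_\beta$ and $\eta=\rho+t\ge0$. Take $X^1$ from Lemma 3 and $a$ from Lemma 4. Refining the all-ones correction of [1], set

$$
X=\eta aa^\dagger+DX^1D,\qquad D=\operatorname{Diag}\big(\sqrt{1-\eta a_i^2}\big).
$$

This is a correlation matrix with $\operatorname{Re}X_{ij}\ge\eta-t=\rho$, so it is feasible. Since $\|D-I\|=O(\eta)$, the triangle inequality for Gram factors gives

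$$
B\cdot X/n\le(\kappa+\varepsilon)\eta+(3/7+\varepsilon)\mu+O(\eta\sqrt\mu+\eta^2).
$$

As $\varepsilon$ is arbitrary, the upper bound follows.

For the lower bound, take $\kappa=\kappa_\beta$ and let $X$ be optimal for (ECSDP). The construction above gives

$$
\omega n-W\cdot X=B\cdot X+\omega\sum_id_i=O(\gamma n).
$$

Lemma 1(c), applied to $X+\operatorname{Diag}(d)$, then gives $\|X\|\lesssim n\sqrt\gamma$.

Use the coupling of Lemma 4, and apply Lemma 5 to $\tilde W$, conditionally on $\nu$. Consider

$$
H=B-\vartheta'\nu\nu^\dagger/n-Z-(1-C\varepsilon)\mu I.
$$

By Lemma 5, $H$ differs from a positive semidefinite matrix by a matrix of bounded rank. It therefore has $O(1)$ negative eigenvalues. Since $\vartheta'\le\kappa_\beta-\varepsilon$, Lemma 4 shows that each is at least $-\|Z\|-\mu$. Thus

$$
H\cdot X\ge-O(\|Z\|+\mu)\|X\|=-o(\gamma n),
$$

and consequently

$$
B\cdot X\ge(1-C\varepsilon)\mu\operatorname{tr}X+N\cdot X-o(\gamma n).\tag{13}
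$$

We have $\operatorname{tr}X\sim n$ and $|d|^2\le\sum d_i=o(n)$. Lemma 4 also implies $|\nu|^2=O(n)$. Multiplying (1) by $N_{ij}$ and summing gives

$$
N\cdot X\ge\rho\,\mathbf1^\dagger N\mathbf1-2\rho_+d^\dagger N\mathbf1=\vartheta'\rho n-o(\gamma n).
$$

Now (2), (12) and (13) give $\Gamma\ge(1-O(\varepsilon)-o(1))\gamma$. Let $\varepsilon\to0$. ∎

For a fixed narrow arc, the gain does not vanish.

**Theorem 3.** *Fix $\delta<\pi/2$. W.h.p. $\rho-o(1)\le\Gamma\le2\rho+o(1)$. If $l=1$, the lower bound improves to $\kappa_\beta\rho-o(1)$.*

*Proof.* Let $X^*$ be optimal for (CSDP), and put $\eta=\min(1,\rho+n^{-1/6})$. By Theorem 1, $\eta\mathbf{11}^\dagger+(1-\eta)X^*$ is feasible for (ECSDP). Since $\mathbf1^\dagger W\mathbf1=o(n)$, this gives the upper bound.

Lemma 1(a), applied to the span of $\mathbf1$, and (1) show that every feasible $X$ satisfies

$$
W\cdot X\le2n-2\sum d_i-\Big(\rho n-2\rho\sum d_i\Big)+o(n)\le(2-\rho+o(1))n.
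$$

If $l=1$, then $\nu^\dagger X\nu\ge\rho n^2$, so Lemma 4 gives $B\cdot X\ge(\kappa_\beta-\varepsilon)\rho n$. ∎

## 5 Comparisons with existing results

### 5.1 Comparison with the relaxation in [1]

For real $W$, Bandeira, Kunisky and Wein prove that

$$
v_n=\max\{W\cdot X:\ X\succeq0,\ X_{ij}\ge0,\ \operatorname{tr}X=1\}
$$

tends to $2$, and they observe that small instances are far from this limit. Our certificate gives the exact rate.

**Corollary 1.** *For $\beta=1$, w.h.p.*

$$
v_n=2-(1+o(1))\Big(\frac{75\pi\kappa_1^2\log n}{8n}\Big)^{2/7}.
$$

*Proof.* Divide the feasible matrix of Theorem 2, with $\rho=0$, by $n$. This bounds $v_n$ from below.

Conversely, scale an optimizer $X$ to have trace $n$, so that $B\cdot X=O(\mu n)$. By Perron–Frobenius, $X$ has a nonnegative leading unit eigenvector. Montanari and Richard [8] prove that the maximum of $x^\dagger Wx$ over nonnegative unit vectors tends to $\sqrt2$. Hence $B\cdot X\ge(2-\sqrt2-o(1))\|X\|$, and $\|X\|=O(\mu n)$. This norm bound suffices to derive (13), in which $N\cdot X\ge0$. ∎

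### 5.2 Comparison with the experiments in [13]

After scaling, the objectives in [13, Section 5.3] have the form $W+\Delta$, where $\beta=2$ and $\Delta$ is diagonal with $\|\Delta\|\lesssim n^{-1/2}$. This perturbation is negligible in Theorems 2 and 3. It leaves the optimizers in Theorem 1 unchanged, because $D+\Delta\succ0$.

The first test family has $\delta=\pi/6$. Theorem 3 places the ratio of the two optimal values asymptotically between $0.13$ and $0.57$. The reported ratios lie between $0.20$ and $0.46$, so an improvement of that order persists.

The second family has arcs $[\theta,\theta+\chi]$, with $\theta$ uniform on $(-\pi,-\pi/2)$ and $\chi$ uniform on $(\pi,2\pi)$. We take these variables to be independent over all pairs. The reported improvements are about 4% to 9%. Some arcs are too close to half circles for Theorem 1, so we treat this family separately.

**Proposition 1.** *For the second family, $\Gamma\to0$ in probability.*

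*Proof.* The construction in Lemma 1(b), with $k=\lceil n^{4/5}\rceil$, gives a correlation matrix $P$ with $B\cdot P=o(n)$. Its off-diagonal entries have modulus at most $r=n^{-2/5}\log n$.

Put $\eta=1/\log n$. The point $\eta$ satisfies the linear inequality defining $K_{ij}$ with slack

$$
\eta\cos(\theta+\chi/2)+|\cos(\chi/2)|,
$$

and both terms are nonnegative. Call a pair *bad* if this slack is below $r$. This forces $\chi-\pi=O(r)$ and $\theta+\pi=O(r/\eta)$. So w.h.p. each index lies in $O(nr^2/\eta)$ bad pairs.

Let $E_{ij}=-P_{ij}$ on bad pairs and $E_{ij}=0$ elsewhere. Row sums give $\|E\|=O(nr^3/\eta)=o(1)$. The correlation matrix

$$
\eta\mathbf{11}^\dagger+(1-\eta)\frac{P+E+\|E\|I}{1+\|E\|}
$$

is feasible and has value $(2-o(1))n$. ∎

## 6 Conclusions

For large Gaussian instances with a common symmetric arc, the value of pairwise phase cuts is decided by the position of the origin relative to the convex hull of the allowed phases. The gain has constant order when the origin is outside the hull, has order $(\log n/n)^{2/7}$ when it is on the boundary, and is exactly zero when it is inside. Exact equality begins when the arc exceeds a half circle by $n^{-1/5+o(1)}$. These results are asymptotic, and they do not cover objectives with a planted signal.

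Two constants remain undetermined. For complex objectives at the half circle, our bounds differ by less than 10%. For fixed narrow arcs, we have bounded the gain but have not computed its limit.
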